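# Exact Exponents of Approximation to Analytic Dynamical Systems by Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a radial basis function (RBF) network with one hidden layer must be to reproduce a finite-dimensional real analytic control system on a fixed time interval. Errors are uniform over a ball of inputs of Hölder smoothness $s\ge0$, whose trajectories are assumed to stay in a compact set. On some interval the activation must be smooth and not an even polynomial. Weights are unrestricted. We prove three results.

(1) With $N$ units and $N$ wavelet coefficients of the input, the final output is obtained with error at most $N^{-(2s+k)+o(1)}$, where $k$ is read off from the Lie brackets of the system. For minimal systems, no method using $N$ linear samples has a better exponent.

(2) For minimal systems the exponent is $s$ if only point samples are allowed. For the whole output trajectory, with wavelet samples, it is $\min(2s+k,s+\rho)$, where $\rho$ is the relative degree.

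(3) If $2s+k>0$ and a bound for $k$ is known, the hidden layer in (1) can be chosen without knowing the system. The output weights are then fixed linear combinations of the responses to $N$ prescribed inputs.

**Key words and phrases:** Radial basis networks, system identification, order of approximation, nonlinear operators, Lie brackets, wavelets.

## 1 Introduction

Chen and Chen [1] showed that, among continuous tempered functions, only even polynomials fail as activations of RBF networks. They then approximated continuous functionals and operators on compact sets, with the input given by point values (time domain) or by Fourier or wavelet coefficients (frequency domain). Their companion paper [2] on affine units is the origin of DeepONet [3]. The intended application was the identification of dynamical systems such as

$$x'=f(x,u),\qquad x(0)=x_0,\qquad \text{output } h(x(t)),\qquad 0\le t\le1. \tag{1}$$

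These theorems give no bound on the size of the network.

For general Hölder functionals only logarithmic rates are available [4]. Special operators behave better. Mean square bounds for deep networks in several model problems, including a forced differential equation, appear in [5]. Fourier neural operators for controlled equations are studied in [6], and the limits imposed by point observations in [7]. General algebraic rates rest on holomorphy. Herrmann, Schwab and Zech proved the following.

**Theorem A** [8, Theorem 3.7]. *Let a map between Hilbert spaces be holomorphic near a cube with sides of order $j^{-s}$, $s>1$, and bounded there in a norm of smoothness $t>0$. For every $\eta>0$, deep ReLU networks of size $O(N)$ approximate it on the cube with uniform error $O(N^{-\min(s-1,t)+\eta})$.*

For Kolmogorov widths, Li and Zhang recently removed a similar loss of one power from a theorem of Cohen and DeVore [9].

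**Theorem B** [10]. *If a compact set has widths $O(N^{-s})$, its image under a holomorphic map has widths $O(N^{-s+\eta})$ for every $\eta>0$. In general one cannot take $\eta=0$.*

Neither exponent exceeds that of the input set. This leaves three questions. (1) What is the true exponent for a given analytic system, and does one hidden layer attain it? (2) Are frequency domain samples better than time domain samples? (3) Can such a network be found from experiments on an unknown system?

We answer all three. For every minimal analytic system whose trajectories stay in a compact set, the least error with $N$ units and $N$ samples is $N^{-\beta+o(1)}$, with $\beta$ as follows.

| Target | Samples | $\beta$ |
|---|---|---|
| final output | wavelet coefficients, or arbitrary linear samples | $2s+k$ |
| final output | point values | $s$ |
| whole output | wavelet coefficients, or arbitrary linear samples | $\min(2s+k,\,s+\rho)$ |

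The lower bounds allow arbitrary processing of the samples, so depth cannot improve these exponents. For the forced pendulum with merely bounded measurable inputs, the first exponent is $4$.

Several tools are borrowed. The integer $k$ comes from the theory of singular optimal controls [11]. Matching moments of the input is familiar in numerical control [12], and Kacewicz [13] showed that integral information can improve the order of methods for differential equations. Our inclusion–exclusion adapts Smolyak's idea [14] to trees. Surrogates built from prescribed queries occur in [8], and the passage from polynomials to units follows Mhaskar [15]. The main new point is that local refinements of the input act on the output almost independently. As a result, only $N^{1+o(1)}$ monomials in $N$ wavelet coefficients are needed.

Section 2 fixes the terminology. Section 3 constructs the networks. Section 4 proves the matching lower bounds and gives examples, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

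## 2 Notations and Definitions

We use the following symbols.

$|\cdot|$: Euclidean norm of a vector, length of an interval, or cardinality of a finite set.

$\sigma$: the integer $\lceil s\rceil$.

$\mathrm{Lip}(s)$, $s>0$: functions on $[0,1]$ whose derivative of order $\sigma-1$ is Hölder with exponent $s-\sigma+1$. The norm is the maximum of this Hölder constant and the sup norms of the derivatives of order less than $\sigma$.

$\mathrm{Lip}(0)$: bounded measurable functions, with the sup norm.

$V_s$: the unit ball of the $\mathbf R^q$-valued functions in $\mathrm{Lip}(s)$. Other horizons and amplitudes reduce to this case by scaling.

$C,c$: positive constants. They may depend on the system and the fixed parameters, but not on $N$, the input, the time or the intervals considered.

**Definition 1.** A function $g:[0,\infty)\to\mathbf R$ is *admissible* if, on some open interval in $(0,\infty)$, it is $C^\infty$ and is not an even polynomial. An *RBF network* and an *RBF operator network of size $N$* have the respective forms

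$$\sum_{i=1}^Nc_i\,g(\lambda_i|Su-\xi_i|),\qquad \sum_{i,j=1}^Nc_{ij}\,g(\lambda_i|Su-\xi_i|)\,g(\mu_j|(t,0)-\omega_j|).$$

Here $\omega_j\in\mathbf R^2$, and the *sample map* $S$ is linear with at most $N$ real components. Our constructions append one zero to the samples, as is done here to $t$, so that centers may lie off the hyperplane containing the data.

Gaussians, multiquadrics, thin plate splines and $g(t)=t$ are admissible.

**Definition 2.** System (1) is *analytic* if $f:\Omega\times\mathbf R^q\to\mathbf R^n$ and $h:\Omega\to\mathbf R$ are real analytic, where $\Omega\subseteq\mathbf R^n$ is open and connected and $n\ge1$. It is *bounded on $V$* if the trajectories $x_u$, $u\in V$, exist on $[0,1]$ and lie in one compact subset of $\Omega$. We write

$$G(u)(t)=F_t(u)=h(x_u(t)),\qquad F=F_1.$$

**Definition 3.** Let $[Y,Z]=DZ\,Y-DY\,Z$. Put $H_0=\partial_uf$, with columns $H_{0,i}$. As long as $H_l$ is independent of $u$, put $H_{l+1,i}=[f(\cdot,u),H_{l,i}]$. The *order* $k$ is the first $l$ for which $H_l$ depends on $u$.

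Similarly, put $h_0=h$, and $h_{l+1}=Dh_l\,f$ as long as $h_l$ is independent of $u$. The *relative degree* $\rho$ is the first $l$ for which $h_l$ depends on $u$. Either number is $\infty$ if no such $l$ exists.

Thus $k\ge1$ exactly when $f$ is affine in $u$. Let $X(t,\tau)$ be the derivative of the flow from time $\tau$ to time $t$ along a trajectory. The variational equation gives

$$\frac{d}{d\theta}\Big|_{\theta=0}x_{u+\theta w}(t)=\int_0^tX(t,\tau)H_0(x,u)\,w\,d\tau,\qquad \frac{d}{d\tau}\big(X(t,\tau)Z(x(\tau))\big)=X(t,\tau)[f,Z]. \tag{2}$$

Consequently, for finite $l\le k$,

$$\frac{d^l}{d\tau^l}\big(X(t,\tau)H_0\big)=X(t,\tau)H_l(x(\tau),u(\tau))\quad\text{a.e.}, \tag{3}$$

and the derivatives of lower order are absolutely continuous.

**Definition 4.** A system bounded on $V_s$ is *minimal* if:

- (M1) no nonzero analytic function on $\Omega$ vanishes at all points $x_u(1)$, $u\in V_s$;
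- (M2) no nonzero analytic vector field on $\Omega$ annihilates $h$ and all its iterated derivatives along the fields $f(\cdot,\alpha)$, $\alpha\in\mathbf R^q$.

These are weak forms of accessibility and observability [16]. They hold if the final states fill a set with an interior point and the observability rank condition is satisfied somewhere.

**Definition 5.** Fix $r\ge1$. A dyadic interval $I\subseteq[0,1]$ has *level* $j(I)$ if $|I|=2^{-j(I)}$. Let $P_I$ be the orthogonal projection onto $\mathbf R^q$-valued polynomials of degree less than $r$ on $I$, extended by zero. If $I',I''$ are the halves of $I$, put

$$D_I=P_{I'}+P_{I''}-P_I.$$

The range of $D_I$ has dimension $qr$ and is orthogonal to polynomials of degree less than $r$. Orthonormal bases of the ranges of $P_{[0,1]}$ and of all $D_I$ form Alpert's wavelet basis [17]. The coefficients of $u$ in this basis are its *wavelet samples of order $r$*.

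## 3 Identification of Analytic Systems by RBF Networks

Our first theorem gives one formula that serves all analytic systems.

**Theorem 1.** *Let $g$ be admissible, $s\ge0$ and $r\ge\max(1,\sigma)$. For every large $N$ there are piecewise polynomial inputs $v_1,\dots,v_N$ and RBF networks $R_1,\dots,R_N$ of size $N$, depending only on $g,q,s,r,N$, with the following properties. The networks share one hidden layer and use wavelet samples of order $r$.*

*Let (1) be any analytic system bounded on $V_s$ for which*

$$\beta=2s+\min(k,r-\sigma)>0,$$

*and let $\eta>0$. For all $N$ beyond a threshold depending on the system and on $\eta$, the outputs $G(v_l)$ exist, and*

$$\Big|F(u)-\sum_{l=1}^NF(v_l)R_l(u)\Big|\le N^{-\beta+\eta}, \tag{4}$$

$$\Big|G(u)(t)-\sum_{l=1}^NG(v_l)(t)R_l(u)\Big|\le N^{-\min(\beta,s+\rho)+\eta} \tag{5}$$

*for all $u\in V_s$ and $t\in[0,1]$.*

**Remark 1.** The sum in (4) is itself one network of size $N$. Forming it requires neither the equations nor the state dimension, only the measured responses $F(v_l)$.

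We need five lemmas. The first converts monomials into units.

**Lemma 1.** *Let $g$ be admissible, $B\subset\mathbf R^m$ bounded and $\epsilon>0$. Consider units $g(\lambda|(y,0)-\xi|)$, $\xi\in\mathbf R^{m+1}$, as functions of $y\in B$.*

*(a) For $\omega\in\mathbf R^m$ there are $M+1$ units whose span approximates each $(\omega\cdot y)^i$, $0\le i\le M$, within $\epsilon$.*

*(b) Let $z=(z_1,\dots,z_p)$ be linear forms in $y$, and let $\Lambda$ be a finite downward closed set of multi-indices of degree at most $M$. There are $(M+1)|\Lambda|$ units whose span approximates each $z^\nu$, $\nu\in\Lambda$, within $\epsilon$.*

**Proof.** The function $\gamma(\tau)=g(\sqrt\tau)$ is smooth and nonpolynomial on an interval. On some subinterval $\gamma^{(M)}$ has no zeros, and there the lower derivatives have finitely many. Choose $\tau_0$ with $\gamma^{(i)}(\tau_0)\ne0$ for all $i\le M$.

Put $\ell(y)=\omega\cdot y+b|y|^2$ with $b>0$. For small $\theta>0$,

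$$\tau_0+\theta\ell(y)=\theta b\Big(\Big|y+\frac{\omega}{2b}\Big|^2+d^2\Big),\qquad d^2=\frac{\tau_0}{\theta b}-\frac{|\omega|^2}{4b^2}>0,$$

so $\gamma(\tau_0+\theta\ell)$ is a unit. For $j=1,\dots,M+1$,

$$\gamma(\tau_0+j\theta\ell)=\sum_{i=0}^Mj^i\,\frac{\theta^i\gamma^{(i)}(\tau_0)}{i!}\,\ell^i+O(\theta^{M+1}).$$

Inverting the Vandermonde matrix $(j^i)$ expresses each $\ell^i$ through these units with error $O(\theta)$. Taking first $b$ and then $\theta$ small proves (a).

For $\nu$ of degree $i$ we have

$$i!\,z^\nu=\sum_{0\le\mu\le\nu}(-1)^{i-\sum_j\mu_j}\binom\nu\mu(\mu\cdot z)^i.$$

Thus (b) follows by applying (a) to the forms $\mu\cdot z$, $\mu\in\Lambda$. $\square$

For the rest of this section, $V$ is any bounded convex subset of $\mathrm{Lip}(s)$ containing $0$, and the system is bounded on $V$. We write $k$ for $\min(k,r-\sigma)$, so that $\beta=2s+k>0$. If $\rho=\infty$, we replace it by an integer at least $\beta$. Put $\beta_1=\beta$, and $\beta_t=\min(\beta,s+\rho)$ for $t<1$.

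Let $\|\cdot\|_*$ be the sup norm if $s>0$ and the $L^1$ norm if $s=0$. In the latter case $f$ is affine in $u$.

For a large integer $L$, define integers $j_0$ and $M$ by

$$2^{j_0}\le\frac{L}{\sqrt{\log L}}<2^{j_0+1},\qquad M=\lceil L(\log L)^{1/4}\rceil. \tag{6}$$

A *tree* is a finite set $T$ of dyadic intervals of level at least $j_0$ which contains all ancestors of level at least $j_0$ of its members. Put

$$u_T=P_{[0,1]}u+\sum_{j(I)<j_0}D_Iu+\sum_{I\in T}D_Iu.$$

Start with the partition of level $j_0$ and bisect the members of $T$. We call the resulting intervals the *cells* of $T$. On each cell $I$ we have $u_T=P_Iu$.

The next lemma collects standard stability facts. Its proof is in the Appendix.

**Lemma 2.** *There are a convex, uniformly bounded set of real inputs $W\supseteq V$, a compact set $K\subset\Omega$ and $\delta>0$ with these properties.*

*(a) The trajectories of $W$ lie in $K$. For large $L$, we have $u_T\in W$ for all $u\in V$ and all trees $T$.*

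*(b) Let $v\in W$. Let $\bar x\in\mathbf C^n$ and a bounded complex input $v'$ satisfy $|\bar x-x_v(t_1)|<\delta$ and $\|v'-v\|_*<\delta$. The solution $x$ with input $v'$ and $x(t_1)=\bar x$ exists on $[t_1,1]$. Both $x(t)$ and $h(x(t))$ are uniformly bounded and holomorphic in $(\bar x,v')$, and*

$$|x(t)-x_v(t)|\le e^{C(t-t_1)}\big(|\bar x-x_v(t_1)|+C\|v'-v\|_*\big).$$

We now estimate the effect of one bisection. For $I=[t_1,t_2]$, let $\Phi^v_{I,t}$ be the flow with input $v$ from $t_1$ to $t$, and let $\Phi_I^v=\Phi^v_{I,t_2}$.

**Lemma 3.** *Let $u\in V$, let $I$ be a sufficiently short dyadic interval, and put $v=P_Iu$, $w=D_Iu$. On the complex $\delta$-neighborhood of $K$,*

$$|\Phi_I^{v+w}-\Phi_I^v|\le C|I|^{\beta+1},\qquad |h\circ\Phi^{v+w}_{I,t}-h\circ\Phi^v_{I,t}|\le C|I|^{s+\rho}\quad(t\in I).$$

**Proof.** Let $\pi$ be the Taylor polynomial of $u$ at $t_1$ of degree $\sigma-1$, with $\pi=0$ if $s=0$. The projections reproduce $\pi$ and are uniformly bounded in the sup norm. Hence on $I$,

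$$|w|\le C|I|^s,\qquad|v+\theta w-\pi|\le C|I|^s\quad(0\le\theta\le1).$$

By (2),

$$\frac d{d\theta}\Phi_I^{v+\theta w}=\int_I\kappa(\tau)w(\tau)\,d\tau,\qquad\kappa(\tau)=X(t_2,\tau)H_0.$$

By (3), $\kappa^{(k)}=X(t_2,\tau)H_k(x,v+\theta w)$. Gronwall's inequality shows that this differs by $O(|I|^s)$ from the same expression computed with the input $\pi$. That expression has uniformly bounded derivatives up to order $\sigma$.

Therefore $\kappa^{(k)}$ is within $C|I|^s$ of a polynomial of degree less than $\sigma$ (the zero polynomial if $s=0$). After $k$ integrations, $\kappa$ is within $C|I|^{s+k}$ of a polynomial of degree less than $\sigma+k\le r$. Since $w$ is orthogonal to this polynomial, the integral is $O(|I|^{2s+k+1})$.

For the second estimate, the two outputs have the same derivatives of order less than $\rho$ at $t_1$. Their derivatives of order $\rho$ are given by $h_\rho$ and differ by $O(|I|^s)$. Integrate $\rho$ times. $\square$

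Let $A$ be a finite, possibly empty, family of nonoverlapping dyadic intervals of level at least $j_0$. Let $T(A)$ be the smallest tree containing $A$. For fixed $t$, put

$$\|A\|=\sum_{I\in A}j(I),\qquad\Delta_A(u)=\sum_{B\subseteq A}(-1)^{|B|}F_t(u_{T(A)\setminus B}). \tag{7}$$

**Lemma 4.** *Let $0<\eta<\min(\beta,s+\rho)$. For large $L$, uniformly in $u\in V$ and $t$,*

$$F_t(u)=\sum_A\Delta_A(u),\qquad\sum_{\|A\|>L}|\Delta_A(u)|\le2^{-(\beta_t-\eta)L}.$$

**Proof.** Put $\epsilon_I=|I|^{s+\rho}$ if $t$ is interior to $I$, and $\epsilon_I=|I|^{\beta+1}$ otherwise. Let $a=|A|\ge1$ and $v=u_{T(A)\setminus A}$. Then $v=P_Iu$ on each $I\in A$.

Follow the flow of $v$ from time $0$ to time $t$, but cross each $I\in A$ contained in $[0,t]$ by the map

$$\Phi_I^v+\zeta_I\big(\Phi_I^{v+D_Iu}-\Phi_I^v\big),\qquad\zeta_I\in\mathbf C,$$

and finally apply $h$. If $t$ is interior to some $I\in A$, interpolate the last map $h\circ\Phi_{I,t}$ in the same way. Call the result $\Gamma(\zeta)$. Its values at the vertices of $[0,1]^A$ are the outputs in (7), so

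$$\Delta_A(u)=\int_{[0,1]^A}\Big(\prod_{I\in A}\partial_{\zeta_I}\Big)\Gamma\,d\zeta.$$

By Lemmas 2 and 3, the modified trajectory deviates from $x_v$ by at most $C\sum_I|\zeta_I|\epsilon_I$, provided this quantity is less than $\delta$. Moreover $\sum_{I\in A}\epsilon_I\le2^{-\beta j_0}+2^{-j_0}$, which tends to zero. Hence, for small $c$ and large $L$, $\Gamma$ is holomorphic and bounded by $C$ on the polydisc

$$|\zeta_I|\le1+\frac c{a\epsilon_I}\qquad(I\in A).$$

Cauchy's estimate and $a^a\le e^aa!$ give

$$|\Delta_A(u)|\le C^{a+1}a!\prod_{I\in A}\epsilon_I. \tag{8}$$

The factor $a!$ turns a sum over families into a sum over ordered $a$-tuples. Since $\sum_{j(I)=j}\epsilon_I\le2\cdot2^{-\beta_tj}$,

$$\sum_{\|A\|>L}|\Delta_A(u)|\le\sum_{a\ge1}C^{a+1}\sum_{\substack{j_1,\dots,j_a\ge j_0\\ j_1+\dots+j_a>L}}2^{-\beta_t(j_1+\dots+j_a)}\le C\,2^{-(\beta_t-\eta)L}\sum_{a\ge1}\Big(C\sum_{j\ge j_0}2^{-\eta j}\Big)^a.$$

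The last series tends to zero as $j_0\to\infty$. This proves the estimate, and also absolute convergence.

Finally, for every tree $T$,

$$F_t(u_T)=\sum_{A\subseteq T}\Delta_A(u).$$

Indeed, a tree $T'\subseteq T$ occurs as $T(A)\setminus B$ exactly once for each set $B$ of cells of $T'$ that belong to $T$. The signs $(-1)^{|B|}$ cancel unless there are no such cells, that is, unless $T'=T$. Now let $T$ consist of all intervals with levels from $j_0$ to $j$, and let $j\to\infty$. Then $\|u_T-u\|_*\to0$, and Lemma 2 gives $F_t(u_T)\to F_t(u)$. $\square$

We next count the remaining terms. Suppose variables carry positive integer weights, with at most $D$ variables of each weight. The number of monomials of weighted degree at most $M$ is at most

$$\inf_{\tau>0}e^{\tau M}\prod_{i\ge1}(1-e^{-\tau i})^{-D}\le\inf_{\tau>0}e^{\tau M+\pi^2D/(6\tau)}\le e^{3\sqrt{DM}}. \tag{9}$$

Let $\mathcal A=\{A:\|A\|\le L\}$. By (9), there are at most $e^{3\sqrt L}$ ways to prescribe how many intervals $A$ has at each level. Each way allows at most $2^L$ families. For $A\in\mathcal A$ we have $|A|\le L/j_0$. Thus, by (6),

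$$|\mathcal A|\le2^{L+o(L)},\qquad2^{|A|}=2^{o(L)},\qquad|A|2^{-j_0}=o(1), \tag{10}$$

uniformly in $A\in\mathcal A$.

Let $z=z(u)$ be the $qr2^{L+1}$ wavelet samples belonging to $P_{[0,1]}$ and to the $D_I$ with $j(I)\le L$. Give weight $1$ to the samples occurring in $u_\emptyset$, and weight $j(I)-j_0+1$ to those of $D_I$ when $j(I)\ge j_0$. Let $\Lambda_A$ consist of the multi-indices of weighted degree at most $M$ in the samples occurring in $u_{T(A)}$.

The tree $T(A)$ has at most $|A|$ intervals at each level. So (9) applies with $D=2qr2^{j_0}$, and

$$|\Lambda_A|\le\exp\big(CL(\log L)^{-1/8}\big)=2^{o(L)}. \tag{11}$$

**Lemma 5.** *For large $L$ and $A\in\mathcal A$, the function $\Delta_A$ is within $C2^{|A|}e^{-cM}$, uniformly on $V$, of the span of the monomials $z^\nu$, $\nu\in\Lambda_A$.*

**Proof.** It suffices to approximate $F_t(u_T)$ within $Ce^{-cM}$ for each tree $T\subseteq T(A)$. Put

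$$u_T(\zeta)=\zeta u_\emptyset+\sum_{I\in T}\zeta^{\,j(I)-j_0+1}D_Iu.$$

Fix $R>1$, with $R<2^s$ if $s>0$ and $R<2$ if $s=0$. For $|\zeta|\le R$, the norm $\|\cdot\|_*$ of the sum over $T$ is at most

$$C\sum_{j\ge j_0}R^{j-j_0+1}2^{-js}\quad(s>0),\qquad C|A|\sum_{j\ge j_0}R^{j-j_0+1}2^{-j}\quad(s=0).$$

Both bounds tend to zero, the second by (10). By convexity, $\zeta u_\emptyset\in W$ for $0\le\zeta\le1$. By Lemma 2, the function $\varphi(\zeta)=F_t(u_T(\zeta))$ is therefore holomorphic and bounded by $C$ in a fixed open ellipse $E\supset[0,1]$.

As a function of its finitely many samples, $F_t(u_T)$ is holomorphic near $z=0$. Hence the $i$th Taylor coefficient of $\varphi$ at $0$ is a polynomial in these samples of weighted degree $i$.

We sum the series by the classical device of a conformal map. Let $\chi$ map the unit disc conformally onto $E$, with $\chi(0)=0$. At the point $\chi^{-1}(1)$, the Taylor polynomial of degree $M$ of $\varphi\circ\chi$ differs from $\varphi(1)=F_t(u_T)$ by at most $Ce^{-cM}$. Its value is a fixed linear combination of the Taylor coefficients of $\varphi$ of order at most $M$. Its real part is the required polynomial. $\square$

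**Proof of Theorem 1.** For $A\in\mathcal A$, consider the space of functions on $V$ spanned by the $z^\nu$, $\nu\in\Lambda_A$. Choose interpolation nodes $u^{A,i}\in V$ for which the modulus of the interpolation determinant is at least half its supremum. By Cramer's rule, the cardinal functions $Q_{A,i}$ are bounded by $2$ on $V$. These choices do not involve the system.

Interpolation multiplies the error of Lemma 5 by at most $1+2|\Lambda_A|$. By Lemma 4, (10) and (11),

$$\Big|F_t(u)-\sum_{A\in\mathcal A}\sum_i\Delta_A(u^{A,i})Q_{A,i}(z(u))\Big|\le2^{-(\beta_t-\eta)L}+2^{L+o(L)}e^{-cM}.$$

The second term is negligible because $M/L\to\infty$. Expanding each $\Delta_A(u^{A,i})$ by (7), we obtain

$$\Big|F_t(u)-\sum_lF_t(v_l)Q_l(z(u))\Big|\le2\cdot2^{-(\beta_t-\eta)L}\qquad(u\in V). \tag{12}$$

There are at most $2^{L+o(L)}$ terms. Each $v_l$ has the form $(u^{A,i})_T$ and so lies in $W$, and each $Q_l$ is some $\pm Q_{A,i}$.

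The set $\Lambda=\bigcup_{A\in\mathcal A}\Lambda_A$ is downward closed, and $(M+1)|\Lambda|\le2^{L+o(L)}$. By Lemma 1, one hidden layer of this size yields networks $R_l$ with $|R_l-Q_l|\le2^{-L^2}$ on $V$. The numbers $F_t(v_l)$ are bounded, so replacing $Q_l$ by $R_l$ in (12) adds a negligible error.

Take $V=V_s$. Given $N$, choose the largest $L$ for which the numbers of samples, units and inputs $v_l$ are all at most $N$, and pad with zero terms. Then $2^L=N^{1-o(1)}$. Since $\eta$ is arbitrary, (4) and (5) follow. $\square$

## 4 Exact Exponents for Frequency Domain and Time Domain Samples

Let $E_N(F)$ be the infimum of the uniform error on $V_s$ over RBF networks of size $N$. Define $E_N^{\rm pt}(F)$ in the same way, allowing only point values of the components of $u$, and zeros, as samples. Let $E_N(G)$ be the corresponding infimum for operator networks on $V_s\times[0,1]$, with arbitrary linear samples.

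**Theorem 2.** *Let $g$ be admissible, and let (1) be analytic, bounded on $V_s$ and minimal. Then:*

*(a) $E_N(F)=N^{-(2s+k)+o(1)}$ if $k<\infty$. If $k=\infty$, then $E_N(F)$ decays faster than every power of $N$.*

*(b) $cN^{-s}\le E_N^{\rm pt}(F)\le CN^{-s}$.*

*(c) $E_N(G)=N^{-\min(2s+k,\,s+\rho)+o(1)}$.*

*The upper bounds do not need minimality, and in (a) and (c) they are attained with wavelet samples. The lower bounds hold with a positive constant in place of $N^{o(1)}$, even if the network is replaced by an arbitrary function of its samples (and of $t$).*

The lower bounds need two more lemmas. Let $V^\circ$ be the set of $C^\infty$ inputs of norm less than $1$ in $\mathrm{Lip}(s)$. Let $p_u(t)=Dh(x_u(1))X(1,t)$ be the adjoint variable. The first lemma is proved in the Appendix.

**Lemma 6.** *Let the system be minimal, and let $Z$ and $\phi$ be analytic on $\Omega\times\mathbf R^q$, with values in $\mathbf R^n$ and $\mathbf R$ respectively.*

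*(a) If $p_u(t)Z(x_u(t),u(t))=0$ for all $u\in V^\circ$ and $0<t<1$, then $Z=0$.*

*(b) If $\phi(x_u(t),u(t))=0$ for all such $u$ and $t$, then $\phi=0$.*

*(c) $H_0\ne0$ and $\rho<\infty$.*

**Lemma 7.** *If $k<\infty$, then $\partial_{u_i}H_{k,j}=(-1)^k\partial_{u_j}H_{k,i}$.*

**Proof.** For $k=0$ this is the symmetry of second derivatives. For $k\ge1$, write $f=f_0+\sum u_if_i$ and $\mathrm{ad}=[f_0,\cdot]$. The definition of $k$ gives

$$[f_j,\mathrm{ad}^lf_i]=0\quad(l\le k-2),\qquad\partial_{u_j}H_{k,i}=[f_j,\mathrm{ad}^{k-1}f_i].$$

By the Jacobi identity and induction on $l+m\le k-1$,

$$[\mathrm{ad}^lf_j,\mathrm{ad}^mf_i]=(-1)^l[f_j,\mathrm{ad}^{l+m}f_i].$$

Take $l=k-1$ and $m=0$. $\square$

**Proof of Theorem 2.** *Upper bounds.* When the exponent is zero, the zero network suffices. Otherwise (a) follows from (4) with $r\ge\sigma+k$, or with $r$ arbitrarily large if $k=\infty$.

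For (b), let $s>0$. Take local Lagrange interpolants of degree $\sigma-1$ on a uniform grid and join them by a smooth partition of unity. This gives a linear map $U_N$, using fewer than $N$ point samples, such that

$$\|u-U_Nu\|_\infty\le CN^{-s},\qquad U_Nu\in C_1V_s\qquad(u\in V_s).$$

Let $V$ consist of the members of $C_1V_s$ within a small fixed uniform distance of $V_s$. This set is convex, the system is bounded on it, and it contains $U_NV_s$ for large $N$.

By (12), $F(U_Nu)$ is approximated within $N^{-2s+o(1)}$ by a polynomial in $z(U_Nu)$. These variables are linear forms in the point samples, so Lemma 1 converts the polynomial into a network of size $N$. Finally, $|F(u)-F(U_Nu)|\le CN^{-s}$.

For (c), the outputs $G(u)$ are bounded in $\mathrm{Lip}(s+\rho)$, since $G(u)^{(\rho)}=h_\rho(x_u,u)$. (If $\rho=\infty$, use any finite value.) De la Vallée Poussin means of Chebyshev series give uniformly bounded linear operators $\Pi_N$ from $C[0,1]$ to polynomials of degree less than $N$. By Jackson's theorem [18],

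$$\|G(u)-\Pi_NG(u)\|_\infty\le CN^{-(s+\rho)}.$$

Apply $\Pi_N$ to the difference in (5). Then use Lemma 1(a) to approximate all the polynomials $\Pi_NG(v_l)$, as closely as we wish, with $N$ common units in the variable $t$. The result is an operator network of size $N$ with the stated error.

*Lower bounds.* In each case we find two inputs with equal samples and different outputs. Any approximation then errs by half the difference on one of them. By monotonicity it suffices to treat large $N$.

We shall choose $u_0\in V^\circ$, $t_0\in(0,1)$ and $\psi\in C_c^\infty((0,1),\mathbf R^q)$. Divide a short interval $J$ around $t_0$ into $2N$ intervals $I=[t_I,t_I+d]$, and put

$$w(t)=\epsilon d^s\sum_Ic_I\,\psi\Big(\frac{t-t_I}d\Big),\qquad|c_I|\le1. \tag{13}$$

For small $\epsilon$, independent of $N$, we have $u_0+\theta w\in V_s$ when $0\le\theta\le1$. Let $x^\theta,p^\theta$ be the corresponding states and adjoints. By their differential equations they are bounded in $\mathrm{Lip}(s+1)$, and they differ from $x^0,p^0$ by $O(\epsilon)$.

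For any sample map $S$, a vertex of the polytope $\{c\in[-1,1]^{2N}:Sw=0\}$ has at least $N$ coordinates equal to $\pm1$. We use such a vertex in (a) and (c).

(a) By Lemma 6, choose $u_0,t_0$ so that the matrix

$$b_{ij}=p^0(t_0)\,\partial_{u_j}H_{k,i}(x^0(t_0),u_0(t_0))$$

is nonzero. On the space of test functions on $(0,1)$ orthogonal to polynomials of degree at most $\sigma$, consider

$$\mathcal B(\Psi,\Theta)=\sum_{i,j}b_{ij}\int_0^1\Psi_i\,\Theta_j^{(k)}\,dt.$$

This form is symmetric by Lemma 7. It is nonzero, as one sees by taking $\Psi=b\Theta^{(k)}\neq0$. Hence $\mathcal B(\Psi,\Psi)\ne0$ for some $\Psi$.

Take $\psi=\Psi^{(k)}$. Then $w=\tilde w^{(k)}$, where $\tilde w=\epsilon d^{s+k}\sum_Ic_I\Psi((t-t_I)/d)$. By (2), (3) and integration by parts,

$$F(u_0+w)-F(u_0)=(-1)^k\int_0^1\!\!\int_Jp^\theta H_k(x^\theta,u_0+\theta w)\,\tilde w\,dt\,d\theta. \tag{14}$$

Expand $H_k$ in its second argument about $u_0$. There are three terms.

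- The function $p^\theta H_k(x^\theta,u_0)$ is bounded in $\mathrm{Lip}(s+1)$. On each $I$ it is within $Cd^{s+1}$ of a polynomial of degree at most $\sigma$. It therefore contributes $O(|J|\epsilon d^{2s+k+1})$.
- The coefficients of the linear term are $b_{ij}+O(|J|+\epsilon)$. Up to sign, this term contributes
$$\tfrac12\epsilon^2d^{2s+k+1}\Big(\mathcal B(\Psi,\Psi)\sum_Ic_I^2+O\big(N(|J|+\epsilon)\big)\Big).$$
- The remainder contributes $O(|J|\epsilon^3d^{3s+k})$.

Since $\sum c_I^2\ge N$ and $Nd=|J|/2$, the modulus of (14) is at least

$$\epsilon^2|J|\,d^{2s+k}\Big(\tfrac14|\mathcal B(\Psi,\Psi)|-C(|J|+\epsilon)-Cd/\epsilon\Big).$$

Fix $J$ and $\epsilon$ small. For large $N$ this is at least $cN^{-(2s+k)}$.

(b) By Lemma 6, choose $u_0,t_0,j$ with $p^0H_{0,j}\ne0$ at $t_0$. Take $\psi=\phi e_j$, where $\phi\ge0$ is a nonzero test function and $e_j$ is the $j$th unit vector. At least $N$ intervals $I$ have no sample point in their interior. Put $c_I=1$ on these and $c_I=0$ on the others, so that $Sw=0$.

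For small $J$ and $\epsilon$, the function $p^\theta H_{0,j}(x^\theta,u_0+\theta w)$ has one sign on $J$ and stays away from zero. By (2),

$$|F(u_0+w)-F(u_0)|\ge c\,\epsilon Nd^{s+1}\ge cN^{-s}.$$

(c) In view of (a), only the bound $cN^{-(s+\rho)}$ remains. By Lemma 6, choose $u_0,t_0,j$ with $\partial_{u_j}h_\rho(x^0(t_0),u_0(t_0))\ne0$. Take $\psi=\phi e_j$, where $\phi\ne0$ is orthogonal to polynomials of degree at most $\sigma$. For $Y=G(u_0+w)-G(u_0)$,

$$Y^{(\rho)}=\big(h_\rho(x^1,u_0)-h_\rho(x^0,u_0)\big)+\partial_uh_\rho(x^1,u_0)\,w+O(|w|^2),$$

and the first bracket is bounded in $\mathrm{Lip}(s+1)$. Choose $I$ with $|c_I|=1$. For small $J$ and $\epsilon$,

$$\Big|\int_IY^{(\rho)}(t)\,\phi\Big(\frac{t-t_I}d\Big)dt\Big|\ge c\,\epsilon d^{s+1}-Cd^{s+2}.$$

Integration by parts bounds the left side by $Cd^{1-\rho}\|Y\|_\infty$. Hence $\|Y\|_\infty\ge cN^{-(s+\rho)}$ for large $N$. $\square$

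In the following examples $x_0=0$. Each system is bounded on $V_s$. Each has a controllable linearization at $u=0$, which gives (M1), and (M2) follows from $h$ and its first derivatives along $f$.

**Example 1.** Consider the pendulum $x_1'=x_2$, $x_2'=-\sin x_1+u$, with $h=x_1$. Here

$$f_1=\partial_2,\quad\mathrm{ad}f_1=-\partial_1,\quad\mathrm{ad}^2f_1=-\cos x_1\,\partial_2,\quad\mathrm{ad}^3f_1=\cos x_1\,\partial_1+x_2\sin x_1\,\partial_2.$$

Only the last of these fails to commute with $f_1$, so $k=4$. Also $\rho=2$. The exponents in Theorem 2 are $2s+4$, $s$ and $s+2$.

**Example 2.** For the vehicle model $x_1'=u_1\cos x_2$, $x_2'=u_2$, with $h=x_1$, we have $k=\rho=1$. The exponents are $2s+1$, $s$ and $s+1$.

**Example 3.** For $x'=-x+\tanh u$, with $h=x$, we have $k=0$. The final output has exponent $2s$. When $s=0$, no method based on finitely many linear samples converges uniformly.

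**Remark 2.** In Theorem 1 every center has at most $M+1$ nonzero coordinates. The network in (4) therefore has only $N^{1+o(1)}$ nonzero parameters.

**Remark 3.** Taking $b=0$ in the proof of Lemma 1 gives the same upper bounds for the affine units of [2], whenever the activation is smooth and nonpolynomial on an interval. The lower bound in Theorem 2(a) applies to a layered perceptron of any depth whose first hidden layer has $N$ units, however many samples feed that layer.

## 5 Conclusion

For every minimal analytic system bounded on a Hölder ball, the approximation exponents of RBF networks are determined by the smoothness of the inputs, the order and the relative degree. One hidden layer attains the best exponent possible for the given number of linear samples. For the final output, wavelet samples raise the exponent from $s$ to $2s+k$, and the network can be obtained linearly from prescribed experiments.

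The results are asymptotic. We have not determined the factor $N^{o(1)}$, and we give no bound on the weights or on the threshold in Theorem 1.

## Appendix

**Proof of Lemma 2.** (a) If $s>0$, let $W$ consist of the measurable inputs $v$ with $\|v-u\|_\infty\le\delta_0$ for some $u\in V$. For small $\delta_0$, Gronwall's inequality keeps their trajectories in a compact set $K\subset\Omega$. Since $|u_T-u|\le C2^{-j_0s}$, we have $u_T\in W$ for large $L$.

If $s=0$, let $C_0$ bound all $|u|$ and $|P_Iu|$, $u\in V$. Let $W$ consist of the inputs $v$ such that

$$|v|\le C_0,\qquad\sup_t\Big|\int_0^t(v-u)\Big|\le\delta_0\quad\text{for some }u\in V.$$

Because $f$ is affine in the input,

$$x_v(t)-x_u(t)=\int_0^t\big(f(x_v,u)-f(x_u,u)\big)+\int_0^tH_0(x_v)(v-u).$$

While $x_v$ stays in a compact neighborhood of the trajectories of $V$, its derivative is bounded. Integration by parts then shows that the last integral is $O(\delta_0)$. For small $\delta_0$, Gronwall's inequality keeps $x_v$ in that neighborhood.

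The primitive of $u_T-u$ vanishes at all multiples of $2^{-j_0}$ and is therefore $O(2^{-j_0})$. Thus $u_T\in W$ for large $L$. In both cases $W$ is convex.

(b) Take a closed real ball containing the values of the inputs in $W$, and of the projections and Taylor polynomials of members of $V$. The functions $f$ and $h$ extend holomorphically, with bounded derivatives, to a complex neighborhood of the product of $K$ with this ball. If $s=0$, the extension holds for all complex input values.

As long as the solution remains in this neighborhood,

$$|f(x,v')-f(x_v,v)|\le C|v'-v|+C|x-x_v|.$$

Gronwall's inequality gives the stated estimate. If $\delta$ is small compared with the width of the neighborhood, the estimate keeps the solution inside it. Holomorphy follows from the usual theorem on dependence on parameters. $\square$

**Proof of Lemma 6.** Every member of $V_s$ is an $L^1$ limit of members of $V^\circ$: rescale time slightly, mollify, and multiply by a number just below $1$. Hence (M1) also holds with $V^\circ$ in place of $V_s$.

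We first show that, in the hypotheses of (a) and (b), the last argument $u(t)$ may be replaced by any $\alpha\in\mathbf R^q$. Fix $u\in V^\circ$ and $t$. Choose a smooth $w$ supported near $t$, with $w(t)=\alpha-u(t)$ and $|w|\le|\alpha-u(t)|$. If the support is short enough, the trajectories of $u+\theta w$ exist for $-1<\theta<2$.

The expression in the hypothesis, evaluated at the input $u+\theta w$, is analytic in $\theta$. It vanishes for small $\theta$, because then $u+\theta w\in V^\circ$. Hence it vanishes at $\theta=1$. As the support shrinks, the state and adjoint converge uniformly to $x_u$ and $p_u$. We obtain, respectively,

$$p_u(t)Z(x_u(t),\alpha)=0,\qquad\phi(x_u(t),\alpha)=0.$$

Letting $t\to1$ and using (M1) proves (b).

For (a), let $\mathcal N$ be the space of analytic vector fields $Y$ on $\Omega$ such that $p_u(t)Y(x_u(t))=0$ for all $u\in V^\circ$ and all $t$. We have shown that $Z(\cdot,\alpha)\in\mathcal N$. Write $f^\alpha=f(\cdot,\alpha)$. Differentiating by (2) and applying the preceding argument shows that $[f^\alpha,Y]\in\mathcal N$ whenever $Y\in\mathcal N$.

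Taking $t=1$ and using (M1) gives $Yh=0$ for all $Y\in\mathcal N$. If all members of $\mathcal N$ annihilate a function $\varphi$, they also annihilate $f^\alpha\varphi$, because

$$Y(f^\alpha\varphi)=f^\alpha(Y\varphi)-[f^\alpha,Y]\varphi.$$

By induction and (M2), $\mathcal N=\{0\}$. This proves (a).

For (c), if $H_0=0$ there is only one final state, which contradicts (M1). If $\rho=\infty$, the functions in (M2) are just the $h_l$, and $Dh_l\,H_0=\partial_uh_{l+1}=0$ for every $l$. Then (M2) forces $H_0=0$, which we have excluded. $\square$
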